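# Unbiased Traffic Sketching at Stopping Times

Claude

*Autonomous unpublished manuscript*

**Abstract**—A traffic monitor is often read because of what it has just shown, for example when an alarm fires. Unbiasedness at a fixed query time says nothing about such readings. We study sketches for count-based sliding windows of $W$ packets whose estimate of any fixed flow is exactly unbiased at every stopping time in a horizon of $m$ windows. The mean squared error must be at most $\varepsilon^2$ times the expected peak second moment of a window. We propose the **Poisson Cleaning sketch (PC sketch)**, which meets these requirements with $\tilde O(m^2/\varepsilon^2)$ bits of expected memory, even when the traffic reacts to all published estimates. We also prove a lower bound of $\Omega(\min\{m^2/\varepsilon^2,\sqrt{mW}/\varepsilon,W\})$ bits. It holds for $m\ge2$, small $\varepsilon$ and at least $W$ possible keys, with stored random bits counted as memory. In this setting the optimal memory is therefore $\tilde\Theta(m^2/\varepsilon^2)$ for $m\le(\varepsilon^2W)^{1/3}$, and an unlimited horizon costs $\Omega(W)$ bits.

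**Index Terms**—Network Measurement, Sliding Windows, Unbiased Estimation, Martingales, Space Lower Bounds.

## 1 Introduction

### 1.1 Background and Motivation

Flow size estimates drive alarms, traffic engineering and load balancing. These tasks concern recent traffic, so they call for sliding windows. They also add up many estimates, so they benefit from unbiasedness. Wu et al. [1] combined the two requirements in the Unbiased Cleaning sketch (UC sketch), with the goal of being unbiased however the queries arrive. Their proof assumes that traffic is even near the edge of the window. It also treats the traffic and the query time as independent of the sketch's randomness.

In a feedback loop this independence fails, and a simple choice of query time can create bias. Feed $W$ packets of one flow to a Count sketch [2] with one row of $b$ counters, and watch a different, absent flow. After $t$ packets its estimate is $t$ or $-t$, each with probability $1/(2b)$, and is otherwise zero. Suppose the operator takes the first reading unless it is positive, and in that case waits for the last one. The chosen reading has mean $(W-1)/(2b)$, although the true size is zero.

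We therefore ask: *how much memory does a sketch with Count sketch accuracy need in order to be unbiased for every rule that decides when to read it?* Such rules are called stopping times. Unbiasedness at all of them is equivalent to the error being a martingale.

There are two obstacles. First, Count sketch accuracy comes from hash functions that persist over time, and persistent hash functions make future errors predictable. Uniform packet sampling has unpredictable errors, but it needs $\Omega(\sqrt W)$ samples to measure a flow of size $\sqrt W$ among single-packet flows. Second, expiry cannot simply undo insertion. Once an error has been seen, cancelling it later is itself a predictable change.

### 1.2 Proposed Solution

The PC sketch is built in three steps.

The first step, *Slot Sampling*, describes a large virtual tree that gives every packet its own slot. A *probe* picks one slot in advance and simulates only the path leading to it. It reports at most one packet, with a weight equal to the inverse probability of the slot. The slots are arranged so that the variance of every flow is within a polylogarithmic factor of the second moment.

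The second step, *Poisson Batching*, runs a Poisson number of independent probes. The weights given to different packets are then exactly independent. Although every probe keeps its hash functions, an observer sees a sampler that uses fresh coins for each packet.

The third step cleans expired packets with a second, independent batch, whose reports are subtracted after a delay of $W$.

With $n$ possible keys and $L=\log_2(nmW)$, we prove the following.

- **Upper bound (Theorem 3).** For any fixed flow and any adaptive traffic, the PC sketch is unbiased at every stopping time up to $mW$. Its mean squared error is at most $\varepsilon^2$ times the expected peak second moment of a window. It uses $O(\varepsilon^{-2}(mL^7+m^2L^4))$ bits, in expectation and with high probability.
- **Lower bound (Theorem 5).** For $m\ge2$, $n\ge W$ and $\varepsilon\le1/400$, every such sketch needs $\Omega(\min\{m^2/\varepsilon^2,\sqrt{mW}/\varepsilon,W\})$ bits in expectation, including stored random bits. This holds even for non-adaptive traffic.
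- **Limits of the model (Theorems 6 and 7).** For $m\ge2$, a worst-case memory bound below $W$ bits is impossible. If the flow may also be chosen from earlier estimates, then $\Omega(W)$ bits are needed, for small $\varepsilon$, even $W$ and $n\ge2W$.

The quadratic dependence on $m$ has two sources. Noise accumulates over $m$ windows, so each window must be measured $m$ times more precisely. The sketch must then remember the noise of all $m$ windows, even after their packets have expired.

To our knowledge the upper bound is new already for $m=1$, the ordinary insertion-only model. In that model the method also estimates the second moment without bias at every stopping time (Theorem 4). The results are theoretical. We report no experiments and do not optimize the update time.

Section 2 gives the model and earlier work, Section 3 the algorithm, and Section 4 the proofs.

## 2 Related Work

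### 2.1 Preliminaries

**Sliding-window Model:** A stream is a sequence of keys $e_1,\dots,e_T\in[n]$, where $T=mW$ and $n,W\ge2$. It consists of $m$ consecutive *blocks* of $W$ packets. The vector $f_t$ counts the packets with index in $(t-W,t]$. Unmarked norms are Euclidean. The *peak second moment* is
$$\Phi_t=\max_{t'\le t}\|f_{t'}\|^2 .$$
For $m=1$ we have $\Phi_t=\|f_t\|^2$. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $L$.

**Sketches and Memory:** A sketch updates its state $S_t$ from the next packet and fresh randomness, and it may know $t$. States are nonempty strings from a prefix-free code, and memory is the length of the state. Every random bit kept between packets is part of the state. The state determines a vector of estimates $\hat f_t$, with $\hat f_0=0$. The error is $\Delta_t=\hat f_t-f_t$.

**Adversaries:** An adversary chooses $e_t$ from its own coins and $\hat f_1,\dots,\hat f_{t-1}$. It does not see the state. A *stopping time* is a random $\tau\in\{0,\dots,T\}$ for which the event $\tau=t$ is determined by the adversary's coins and $\hat f_1,\dots,\hat f_t$.

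**Definition 1.** Let $0<\varepsilon\le1$. A sketch is *$(\varepsilon,m)$-anytime-unbiased* if for every adversary, every fixed key $i$ and every stopping time $\tau$,
$$\mathbb E[\Delta_\tau(i)]=0, \tag{1}$$
$$\mathbb E[\Delta_\tau(i)^2]\le\varepsilon^2\,\mathbb E[\Phi_\tau]. \tag{2}$$

Condition (1) makes $\Delta_t(i)$ a martingale. To see this, compare the constant time $t-1$ with the time that equals $t$ on an event known at time $t-1$ and equals $t-1$ otherwise. The mean square of a martingale never decreases, which is our reason for using the peak in (2).

**Standard Facts:** We use the following.

- *Count sketch* [2]. Take $O(\log(1/\delta))$ rows of $O(B)$ counters, with pairwise independent hashing. For a fixed vector $x$ and key $i$, the estimate of $x(i)$ errs by more than $\|x\|/\sqrt B$ with probability at most $\delta$.
- *Poisson splitting* [3]. Give independent types to a Poisson$(K)$ number of objects, with type $j$ having probability $p_j$. The type counts are independent Poisson$(Kp_j)$ variables.
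- *Information inequalities* [4]. The entropy of a state is at most its expected length. For bounded $\varphi$, the Donsker–Varadhan inequality gives $\mathbb E_P\varphi\le \mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^{\varphi}$.

### 2.2 Sketch-based Algorithms

The Count sketch is unbiased at a fixed time on a fixed stream. For sliding windows, the ECM sketch [5] uses exponential histograms [6] as counters. Braverman et al. [7] and Feng, Swartworth and Woodruff [8] determine the space for $\ell_2$ heavy hitters, which is $\varepsilon^{-2}\log^2W$ bits up to lower-order factors for polynomial universes. These results bound the size of the error and do not address its mean at stopping times.

Adaptive inputs can bias the Count sketch [9]. Adversarially robust algorithms [10] stay accurate under feedback, and Woodruff and Zhou [11] achieve $\tilde O(\varepsilon^{-2})$ space for the second moment and for $\ell_2$ heavy hitters on insertion-only streams. Their guarantees do not include (1). For $m=1$ we obtain (1) with the same dependence on $\varepsilon$ and more logarithmic factors.

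Cohen, Gribelyuk, Nelson and Stemmer [12] give robust sketches for linear and sublinear statistics under resets, and also measure error against the peak value. They note that no sampling sketches for superlinear statistics are known that avoid persistent randomness. For insertions, our batches keep such randomness but release values distributed as if they did not.

### 2.3 KV-based and Sampling Algorithms

The closest predecessors for (1) store keys. Ting [13] shows that Unbiased Space Saving and sample-and-hold methods [14] have martingale errors. Their error guarantees scale with the number of packets, and they do not handle expiry. Martingales also underlie the robustness of uniform sampling [15] and a family of distinct-counting sketches [16].

Our construction borrows several ideas. Detecting heavy keys in hashed substreams is due to Indyk and Woodruff [17]. Letting a sketch guide packet sampling is due to Kumar and Xu [18], and inverse-probability weights to Horvitz and Thompson [19]. The last step of our lower bound controls selection bias by entropy, in the manner of Russo and Zou [20].

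TABLE 1: Main Notations

| Notation | Meaning |
|---|---|
| $D=\lceil2\log_2W\rceil$ | depth of the virtual tree |
| $r=3D+2$ | independence of the routing hash functions |
| $B=100r$ | width parameter of the Count sketches |
| $\ell=\lfloor\log_2W\rfloor$ | largest scale of a slot number |
| $Z=(D+1)(\ell+1)$ | normalizer of the slot probabilities |
| $A=Z(8\sqrt B+114D+1)$ | variance factor of a probe, $\Theta(\log^3W)$ |
| $K=\lceil2Am/\varepsilon^2\rceil$ | mean number of probes in a batch |

## 3 The Poisson Cleaning Sketch

We first describe one probe, which processes one block. We then combine probes into the full sketch. Table 1 lists the parameters.

### 3.1 Data Structure of a Probe

The *virtual tree* is a complete binary tree of depth $D$. Each level $d<D$ has an $r$-wise independent hash function $g_d:[n]\to\{0,1\}$ with uniform values. The bits $g_0(i),\dots,g_{D-1}(i)$ define the root-to-leaf *path* of key $i$.

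Every node $v$ has a counter $k_v$, initially zero. Let $x_v$ be the frequency vector of the packets that have reached $v$. An internal node also has a Count sketch of $x_v$, with parameters $B$ and $\delta=2^{-2D}/(2WD)$. Nodes of one level share their Count sketch hash functions. All hash functions are otherwise independent.

A packet walks down its path until a node *captures* it, as in Algorithm 1. The $k$-th packet captured by $v$ occupies the *slot* $(v,k)$. Thus every packet gets a slot on arrival, and no two packets share one.

**Algorithm 1: Slot assignment in the virtual tree**

```
Function Assign(i):
    v ← root
    while v is not a leaf do
        insert i into the Count sketch of v
        if its estimate of i exceeds k_v / B then break
        v ← the child of v on the path of i
    end
    k_v ← k_v + 1
    return (v, k_v)
end
```

### 3.2 Operations of a Probe

**Initialization:** The probe draws the hash functions and, independently, a *target slot* $(v,k)$. It picks $d$ uniformly from $\{0,\dots,D\}$ and $v$ uniformly at depth $d$. It picks $j$ uniformly from $\{0,\dots,\ell\}$ and the integer $k$ uniformly from $[2^j,2^{j+1})$. The probability of $(v,k)$ is $1/\omega(v,k)$, where
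$$\omega(v,k)=Z\,2^d\,2^{\lfloor\log_2k\rfloor}\le Z\,2^dk. \tag{3}$$

**Insertion:** The probe stores only $v$ and its ancestors, and drops any packet that leaves this path. The simulation of these nodes is exact, because a node is affected only by its ancestors.

**Report:** Let $\omega_t$ be the weight of the slot of packet $t$ in the virtual tree. The probe outputs $R_t=\omega_t$ if this slot is its target, and $R_t=0$ otherwise. At most one $R_t$ is nonzero.

### 3.3 Full Version

**Poisson Batching:** A *batch* consists of a Poisson$(K)$ number of independent probes, each with its own tree. Its output for packet $t$ is the sum of their values $R_t$ divided by $K$. We divide by the mean $K$, not by the actual number of probes.

Each block has two new, independent batches. The *arrival batch* outputs $Y_t$, and the *cleaning batch* outputs $Y'_t$. Every nonzero report is appended to a ledger with its key, time, weight and batch type. The probes are discarded when their block ends.

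**Cleaning and Query:** A report of a cleaning batch stays hidden until its packet expires. From the ledger, the sketch answers
$$\hat f_t(i)=\sum_{t'\le t:\ e_{t'}=i}Y_{t'}\;-\sum_{t'\le t-W:\ e_{t'}=i}Y'_{t'}. \tag{4}$$

**Subset Sum Query:** We add the estimates of the flows in the subset.

## 4 Mathematical Analysis

### 4.1 Proof Sketch

**Unbiasedness:** A probe gives every packet expected weight one. Since it reports at most once, Poisson splitting makes the outputs of a batch independent. This survives feedback (Section 4.2).

**Variance:** Let $F$ be the second moment of a block. A node at depth $d$ sees second moment about $2^{-d}F$. Ignoring logarithms, it receives at most $\sqrt{2^{-d}F}$ packets of any one flow and assigns weights at most $\sqrt{2^dF}$. Each level therefore adds about $F$ to the variance of a flow (Sections 4.3 and 4.4).

**Lower Bound:** A small sketch rarely knows which packet is expiring, so it must subtract through rare, large jumps. The martingale property forces the final error to stay correlated with all these jumps. A state of low entropy cannot support that correlation (Section 4.5).

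### 4.2 Proof of Unbiasedness

For a fixed stream, let $\nu_t=\mathbb E[\omega_t]$. This number depends only on the packets of the block of $t$ up to time $t$. On an adaptive stream, $\nu_t$ denotes the same function evaluated at the realized packets.

**Lemma 1.** *On a fixed stream, all the variables $Y_t$ and $Y'_t$ are independent. Both $Y_t$ and $Y'_t$ have mean $1$ and variance $\nu_t/K$.*

*Proof.* Given the hash functions of a probe, packet $t$ occupies its target with probability $1/\omega_t$. Hence $\mathbb ER_t=1$ and $\mathbb ER_t^2=\nu_t$.

Give a probe the type $(t,\omega)$ if it outputs $R_t=\omega\ne0$, and a null type if it never reports. Each probe has exactly one type. In a batch, the type counts $N_{t,\omega}$ are therefore independent Poisson variables with means $K\Pr[R_t=\omega]$.

The output for packet $t$ is $K^{-1}\sum_\omega\omega N_{t,\omega}$. These outputs are independent, with means $\mathbb ER_t$ and variances $\mathbb ER_t^2/K$. Different batches are independent by construction. □

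At time $t$ the sketch *releases* $O_t=(Y_t,Y'_{t-W})$. Here and below, terms with nonpositive indices are omitted. Let $\mathcal H_t$ be generated by the adversary's coins and $O_1,\dots,O_t$. It determines $\hat f_1,\dots,\hat f_t$ and $e_{t+1}$.

**Theorem 1.** *Against every adversary and for every fixed $a\in\mathbb R^n$, the process $\langle a,\Delta_t\rangle$ is an $\mathcal H_t$-martingale, and*
$$\mathbb E\big[\langle a,\Delta_t-\Delta_{t-1}\rangle^2\mid\mathcal H_{t-1}\big]=\frac{a(e_t)^2\nu_t+a(e_{t-W})^2\nu_{t-W}}K. \tag{5}$$

*Proof.* Draw all the randomness of the sketch in advance, and fix the adversary's coins. Fix possible values $o_1,\dots,o_{t-1}$ of the first releases. They determine keys $e_1,\dots,e_t$.

Each $O_j$ depends only on the sketch's randomness and the first $j$ keys. By induction on $j$, the interaction releases $o_1,\dots,o_{t-1}$ if and only if the run on the fixed stream $e_1,\dots,e_t$ does. In that case both runs release the same $O_t$.

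In the fixed run, $O_t$ is independent of the earlier releases by Lemma 1. So, given $\mathcal H_{t-1}$, the variables $Y_t$ and $Y'_{t-W}$ are independent, with mean $1$ and variances $\nu_t/K$ and $\nu_{t-W}/K$. By (4),
$$\langle a,\Delta_t-\Delta_{t-1}\rangle=a(e_t)(Y_t-1)-a(e_{t-W})(Y'_{t-W}-1).$$
Both claims follow. □

### 4.3 Variance

By (5), it remains to study one virtual tree on a fixed stream.

**Theorem 2.** *Fix a nonempty prefix of a block, with frequency vector $f$ and $F=\|f\|^2$. For every key $i$, the sum of $\nu_t$ over the packets of $i$ in this prefix is at most $AF$.*

*Proof.* Below, $x_v$ and $k_v$ denote values at the end of the prefix. Put
$$\rho_d=2\sqrt{2^{-d}F},\qquad\theta_d=\rho_d/\sqrt{2r}.$$

**The good event.** Call the hash functions *good* if both of the following hold.

- (G1) Every estimate used in Algorithm 1 errs by at most $1/\sqrt B$ times the norm of the node's input at that moment.
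- (G2) For every node $v$ of depth $d\ge1$, the sum of $\min\{f(j),\theta_d\}^2$ over the keys $j$ whose path contains $v$ is at most $\rho_d^2$.

The input to a level is independent of that level's Count sketch hash functions. At most $WD$ estimates are used, so (G1) fails with probability at most $WD\delta=2^{-2D-1}$.

For (G2) we use the moment method of [21]. Fix $v$. Let $Q_j=\min\{f(j),\theta_d\}^2/\theta_d^2$ if the path of $j$ contains $v$, and $Q_j=0$ otherwise. These variables lie in $[0,1]$ and are $r$-wise independent. Their sum $Q$ has mean at most $2^{-d}F/\theta_d^2=r/2$, and (G2) fails at $v$ only if $Q>2r$.

Consider the sum of $Q_{j_1}\cdots Q_{j_r}$ over ordered tuples of distinct keys. Its mean is at most $(r/2)^r$. When $Q>2r$, it is at least $Q(Q-1)\cdots(Q-r+1)\ge r^r$. By Markov's inequality, (G2) fails at $v$ with probability at most $2^{-r}$. There are fewer than $2^{D+1}$ nodes, so the hash functions are good except with probability $2^{-2D}$.

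**One node.** Assume the hash functions are good. Let $v$ be an internal node with $x_v\ne0$, and put $\alpha=\sqrt B\|x_v\|\ge1$. Every estimate at $v$ errs by at most $\alpha/B$. We claim that
$$k_v\le4\alpha,\qquad\text{and $v$ forwards at most }5\alpha/B\text{ packets of each key.} \tag{6}$$

Suppose the $y$-th packet of some key to reach $v$ is captured when the counter equals $k$. Then $y>(k-\alpha)/B$, and this packet raises $\|x_v\|^2$ by $2y-1\ge y$.

If $k_v>4\alpha$, there was a capture at every integer counter value in $[2\alpha,4\alpha]$. There are at least $\alpha$ such values, and each of these captures has $y>\alpha/B$. This gives $\|x_v\|^2>\alpha^2/B=\|x_v\|^2$, a contradiction.

If instead the $y$-th packet of a key is forwarded, then $y\le(k_v+\alpha)/B\le5\alpha/B$. This proves (6).

**All levels.** We show by induction that $\|x_v\|\le\rho_d$ at depth $d$. This holds at the root. If it holds at depth $d<D$, then by (6) at most $5\rho_d/\sqrt B=\theta_{d+1}$ packets of each key reach depth $d+1$. Now (G2) gives the bound at depth $d+1$.

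Since $F\le W^2\le2^D$, we have $\theta_D<1$, so no packet reaches a leaf. At depth $d<D$, (6) gives
$$k_v\le4\sqrt B\rho_d. \tag{7}$$

**Summing the weights.** By (3) and (7), a packet captured at depth $d$ has weight at most $4Z\sqrt B\,2^d\rho_d$. The root captures at most $\sqrt F$ packets of $i$, of total weight at most $8Z\sqrt BF$. Depth $d\ge1$ captures at most $\theta_d$ of them, of total weight at most
$$4Z\sqrt B\,2^d\rho_d\theta_d=16\sqrt{50}\,ZF\le114ZF.$$

For arbitrary hash functions the total weight is at most $Z2^DW^2\le Z2^{2D}$. The bad event therefore adds at most $Z\le ZF$ to the expectation. The total is at most $AF$. □

### 4.4 Error Bound and Memory

**Theorem 3.** *The PC sketch is $(\varepsilon,m)$-anytime-unbiased. More generally, for every adversary, fixed $a\in\mathbb R^n$ and stopping time $\tau$,*
$$\mathbb E\langle a,\Delta_\tau\rangle=0,\qquad\mathbb E\langle a,\Delta_\tau\rangle^2\le\varepsilon^2\|a\|^2\,\mathbb E\Phi_\tau. \tag{8}$$
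*Against every adversary its memory is $O(\varepsilon^{-2}(mL^7+m^2L^4))$ bits in expectation at each time. The same bound holds throughout the run with probability $1-e^{-\Omega(\log^3W)}$.*

*Proof.* The first part of (8) is optional stopping applied to Theorem 1. The second moment at $\tau$ is the expected sum of (5) over $t\le\tau$.

The part of a block seen by time $\tau$ lies inside a window ending by time $\tau$, so its second moment is at most $\Phi_\tau$. Theorem 2 applies to every realized prefix. Hence, on every run, the sum of (5) is at most
$$\frac2K\sum_ia(i)^2\sum_{t\le\tau:\ e_t=i}\nu_t\le\frac{2Am}K\|a\|^2\Phi_\tau\le\varepsilon^2\|a\|^2\Phi_\tau.$$

A probe stores $O(L)$ nodes. Each needs $O(L^2)$ counters of $O(L)$ bits and $O(L^2)$ bits of hash seeds, so a probe takes $O(L^4)$ bits. A ledger entry takes $O(L)$ bits, and each probe writes at most one.

Two batches are live at a time, and there are $2m$ in all. Their sizes do not depend on the traffic. The expected memory is thus $O(KL^4+mKL)$, which is the stated bound. By the Poisson tail bound, all batches have size at most $2K$ except with probability $2me^{-K/3}\le e^{-A/2}$. □

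**Subset Sums and Uniform Error:** For a fixed set of flows, take $a$ to be its indicator vector. The mean squared error in (8) then grows linearly with the size of the set. Doob's inequality also gives $\mathbb E\max_{t\le T}\langle a,\Delta_t\rangle^2\le4\varepsilon^2\|a\|^2\,\mathbb E\Phi_T$.

**Endless Streams:** Start a new instance with $m=2$ at every block, and answer from the older live instance. For each instance, the others can be treated as part of the adversary. With $O(\varepsilon^{-2}\log^7(nW))$ expected bits, the answers are then unbiased at every fixed time, and at every stopping time confined to one prescribed block. The peak in (8) is taken over the last $2W$ times. No evenness assumption on the traffic is needed.

Probes can also carry the increments of a nonlinear statistic.

**Theorem 4.** *For $m=1$ there is a sketch with $O(\varepsilon^{-2}L^8)$ bits of expected memory that publishes estimates $\hat F_t$ of $F_t=\|f_t\|^2$ with the following property. For every adversary and stopping time based on these estimates, $\mathbb E[\hat F_\tau-F_\tau]=0$ and $\mathbb E(\hat F_\tau-F_\tau)^2\le\varepsilon^2\,\mathbb EF_\tau^2$.*

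*Proof.* Give each probe a new pairwise independent sign function $\sigma$, as in [22]. With target node $v$, it maintains $z_t=\sum_j\sigma(j)f_t(j)$, summed over all keys whose path contains $v$. It outputs $\tilde R_t=R_t\,(2\sigma(e_t)z_t-1)$. On a fixed stream, $\mathbb E\tilde R_t=2f_t(e_t)-1=F_t-F_{t-1}$.

Fix a nonempty prefix with second moment $F$. Let $F^{(v)}$ be the contribution to $F$ of the keys whose path contains $v$. For a packet captured at $v$, averaging over $\sigma$ gives $\mathbb E_\sigma(2\sigma(e_t)z_t-1)^2\le4F^{(v)}$. For good hash functions, (3) and (7) bound the conditional mean of $\sum_t\tilde R_t^2$ by
$$\sum_{d<D}\ \sum_{v\text{ at depth }d}k_v\cdot Z2^dk_v\cdot4F^{(v)}\le256ZBDF^2.$$
The bad event adds at most $4ZF$. Thus $\sum_t\mathbb E\tilde R_t^2\le A'F^2$, where $A'=Z(256BD+4)=O(L^4)$.

Use one batch of mean size $\lceil A'/\varepsilon^2\rceil$, and let $\hat F_t$ be the running sum of its outputs. Each probe still reports at most once. The proofs of Lemma 1 and Theorems 1 and 3 apply with $\tilde R_t$ in place of $R_t$. □

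### 4.5 Memory Lower Bound

**Theorem 5.** *Let $m\ge2$, $n\ge W$ and $\varepsilon\le1/400$. Suppose a sketch satisfies (1) and (2) on every fixed stream, and its expected memory is at most $s$ bits on every stream at every time. Then*
$$s=\Omega\Big(\min\Big\{\frac{m^2}{\varepsilon^2},\ \frac{\sqrt{mW}}{\varepsilon},\ W\Big\}\Big).$$

When $m\le(\varepsilon^2W)^{1/3}$ the first term is the smallest, so Theorem 3 is tight up to powers of $L$.

*Proof.* We may assume $m\le W$, since otherwise we use only the first $W$ blocks. We may also assume $s\le W/200$. As $s\ge1$, we then have $W\ge200$ and
$$w:=W/(100s)\ge2.$$

Let the stream $X=(e_1,\dots,e_T)$ consist of independent uniform keys from $[W]$, and restrict all vectors to these keys. Let $\mathcal G_t$ be generated by the whole of $X$ and by $\hat f_1,\dots,\hat f_t$. By (1), $\Delta_t$ is a $\mathcal G_t$-martingale. We measure information in nats, so every state has entropy at most $s$, both unconditionally and given any value of $X$.

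The second moment of a block is $W$ plus twice its number of colliding pairs. The collision indicators are pairwise independent, so this second moment has mean at most $2W$ and variance at most $2W$. Its maximum over the blocks has mean at most $2W+\sqrt{2mW}\le4W$. A window meets at most two blocks, so $\mathbb E\Phi_T\le16W$. Together with (2), this gives
$$\mathbb E[\Delta_T(i)^2\mid X]\le\varepsilon^2\Phi_T,\qquad\varepsilon^2\,\mathbb E\Phi_T\le V:=16\varepsilon^2W. \tag{9}$$

From now on $t$ ranges over the $M=(m-1)W$ times in $(W,T]$. Let $i_t=e_{t-W}$ be the expiring key. Put $U_t=\hat f_t-\hat f_{t-1}$ and $u_t=U_t(i_t)$.

**Step 1: Small changes do little of the cleaning.** Let $\psi(u)=\min\{|u|,w\}$. We claim that
$$\sum_t\mathbb E\psi(u_t)\le M/20. \tag{10}$$

If packet $t-W$ lies in block $b$, then $t-1\ge bW$. So $U_t$ is generated from $S_{bW}$, later packets and fresh randomness, and $I(i_t;U_t)\le I(i_t;S_{bW})$. The packets of a block are independent, so these terms add up to at most $s$ per block. Hence $\sum_tI(i_t;U_t)\le(m-1)s$.

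Apply the Donsker–Varadhan inequality to the function $(i,U)\mapsto\psi(U(i))/w$. Take $P$ to be the law of $(i_t,U_t)$ and $Q$ the product of its marginals. Since $e^x\le1+2x$ on $[0,1]$,
$$\mathbb E\psi(u_t)\le w\,I(i_t;U_t)+\frac2W\,\mathbb E\|U_t\|_1 .$$

We have $\|U_t\|_1\le\sqrt W\|\Delta_t-\Delta_{t-1}\|+2$. Martingale increments are orthogonal, so (9) gives $\sum_t\mathbb E\|\Delta_t-\Delta_{t-1}\|^2\le WV$. By Cauchy–Schwarz,
$$\sum_t\mathbb E\psi(u_t)\le w(m-1)s+2\sqrt{MV}+\frac{4M}W\le M\Big(\frac1{100}+8\varepsilon+\frac4W\Big).$$
This proves (10).

**Step 2: Large jumps do the rest.** Define
$$J_t=\mathbf 1\{u_t\le-w\},\qquad p_t=\mathbb E[J_t\mid\mathcal G_{t-1}],\qquad\mu_t=\mathbb E[-u_tJ_t\mid\mathcal G_{t-1}].$$
Note that $\mu_t\ge wp_t$. Call $t$ *active* if $e_t\ne i_t$ and $\mu_t\ge1/2$.

If $e_t\ne i_t$, the true size of flow $i_t$ drops by one, so $\mathbb E[-u_t\mid\mathcal G_{t-1}]=1$. Since $-u_t\le\psi(u_t)-u_tJ_t$, we then have $\mu_t\ge1-\mathbb E[\psi(u_t)\mid\mathcal G_{t-1}]$. By Markov's inequality and (10), the expected number of inactive times is at most $M/W+M/10\le M/8$.

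**Step 3: The final error is correlated with the jumps.** Let $c_i$ be the number of times $t$ with $i_t=i$. It is determined by $X$, and $\sum_ic_i\le T$.

Define $\mathcal G_{t-1}$-measurable coefficients $\kappa_t$ in order of time. Set $\kappa_t=1/(2\mu_t)$ if $t$ is active and
$$\sum_{t'<t:\ i_{t'}=i_t}\kappa_{t'}J_{t'}<4c_{i_t}/w. \tag{11}$$
Set $\kappa_t=0$ otherwise. Then $0\le\kappa_t\le1$ and $\kappa_tp_t\le1/(2w)$.

Given $X$, the left side of (11) has mean at most $c_{i_t}/(2w)$. So (11) fails with probability at most $1/8$. The expected number of times with $\kappa_t>0$ is therefore at least $3M/4$.

Put $\zeta_t=\kappa_t(J_t-p_t)$ and $\xi(i)=\sum_{t:\,i_t=i}\zeta_t$. The $\zeta_t$ are martingale differences, and
$$|\zeta_t|\le1,\qquad\mathbb E[\zeta_t^2\mid\mathcal G_{t-1}]\le\frac1{2w},\qquad|\xi(i)|\le1+\frac{4c_i}w. \tag{12}$$
The last bound holds because, for key $i$, the terms $\kappa_tJ_t$ sum to at most $1+4c_i/w$ by (11), and the terms $\kappa_tp_t$ sum to at most $c_i/(2w)$.

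Let $y=-\Delta_T$. When $\kappa_t>0$, the error of flow $i_t$ changes by $u_t+1$ at time $t$. All its other increments are orthogonal to $\zeta_t$. Since $p_t\le\mu_t/2$,
$$\mathbb E[\zeta_ty(i_t)]=\mathbb E[\zeta_t(-u_t-1)]=\mathbb E[\kappa_t(\mu_t-p_t)]\ge\tfrac14\Pr[\kappa_t>0].$$
Summing over $t$ and using $M\ge T/2$, we get
$$\mathbb E\langle\xi,y\rangle\ge3M/16\ge T/12. \tag{13}$$

**Step 4: A small state limits this correlation.** Let $h=T/(24s)$. Write $y=y'+y''$, where $y'$ keeps the coordinates of absolute value at most $h$. Since $|y''(i)|\le y(i)^2/h$, (9) and (12) give
$$\mathbb E\langle\xi,y''\rangle\le(W+4T/w)\,V/h. \tag{14}$$

To bound the part $y'$, condition on $X$. Then $y'=z_{S_T}$, where each possible state $S$ has a fixed vector $z_S$ with $\|z_S\|_\infty\le h$. Define
$$\Psi(S)=\frac{\langle\xi,z_S\rangle}h-\frac1{2wh^2}\sum_ic_iz_S(i)^2.$$

For $|x|\le1$ we have $e^x\le1+x+x^2$. For a fixed $S$, (12) therefore gives
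$$\mathbb E\big[e^{\zeta_tz_S(i_t)/h}\mid\mathcal G_{t-1}\big]\le e^{z_S(i_t)^2/(2wh^2)}.$$
Applying this at every $t$ yields $\mathbb E[e^{\Psi(S)}\mid X]\le1$.

Let $q(S)=\Pr[S_T=S\mid X]$. Bounding one nonnegative term by the whole sum,
$$\mathbb E\big[q(S_T)e^{\Psi(S_T)}\mid X\big]\le\sum_Sq(S)\,\mathbb E[e^{\Psi(S)}\mid X]\le1.$$
By Jensen's inequality, $\mathbb E[\Psi(S_T)\mid X]\le\mathbb E[\ln(1/q(S_T))\mid X]\le s$. Averaging over $X$ and using (9),
$$\mathbb E\langle\xi,y'\rangle\le hs+\frac{TV}{2wh}. \tag{15}$$

**Combining the bounds.** By (13)–(15), we have $T/12\le hs+(W+5T/w)V/h$. Substituting the values of $h$, $w$, $V$ and $T$ gives
$$m^2W\le9216\,\varepsilon^2s\,(W+500ms).$$
One of the two terms on the right is at least $m^2W/2$. In the first case $s=\Omega(m^2/\varepsilon^2)$, and in the second $s=\Omega(\sqrt{mW}/\varepsilon)$. □

### 4.6 Limits of the Model

Theorem 3 lets the memory exceed its bound with small probability, and it fixes the flow in advance. We show that both restrictions are needed.

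**Theorem 6.** *Let $m\ge2$. If a sketch satisfies (1) on every fixed stream and never uses more than $s$ bits, then $s\ge W$.*

*Proof.* For $P\subseteq[W]$, let the first block have key 1 at the positions in $P$ and key 2 elsewhere. Let the second block consist of key 2.

Put $d_j=\hat f_{W+j-1}(1)-\hat f_{W+j}(1)$. These variables are bounded, because there are finitely many states. By the martingale property, $d_j$ has conditional mean $\mathbf 1\{j\in P\}$ given the earlier estimates. Hence for every $Q\subseteq[W]$,
$$\mathbf 1\{Q\subseteq P\}=\mathbb E\prod_{j\in Q}d_j=\sum_S\Pr\nolimits_P[S_W=S]\;\mathbb E\Big[\prod_{j\in Q}d_j\Bigm|S_W=S\Big].$$

The last factor does not depend on $P$. So the matrix with entries $\mathbf 1\{Q\subseteq P\}$ has rank at most the number of states, which is at most $2^s$. Ordered by set size, this matrix is triangular with unit diagonal, so its rank is $2^W$. □

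**Theorem 7.** *Let $W$ be even, $n\ge2W$ and $\varepsilon\le1/10$. Suppose a sketch satisfies (2). Suppose also that on every fixed stream and at every fixed $t$, we have $\mathbb E\Delta_t(i)=0$ whenever $i$ is a function of $\hat f_1,\dots,\hat f_{t-1}$. Then its expected memory is at least $W/4$ bits on some stream at some time, already for $m=1$.*

*Proof.* Encode $W/2$ uniform bits by sending key $2j-1$ or key $2j$ as packet $j$, according to bit $j$. Then send $W/2$ fixed new keys, all distinct. Thus $\Phi_t\le W$.

Fix the bits and $j$, and let $d_t=\Delta_t(2j)-\Delta_t(2j-1)$. Query $2j$ on an event determined by the earlier estimates, and $2j-1$ otherwise. Comparing with the constant query $2j-1$ shows that $d_t$ has conditional mean zero. So the $d_t$ are orthogonal, and $\mathbb Ed_t^2\le4\varepsilon^2W$.

The average of $d_t$ over the last $W/2$ times has second moment at most $8\varepsilon^2\le0.08$. The sign of the average of $\hat f_t(2j)-\hat f_t(2j-1)$ therefore reveals bit $j$ with probability at least $0.92$.

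This average can be generated from $S_{W/2}$ alone. By Fano's inequality [4], that state carries more than half a bit of information about each of the $W/2$ independent bits. Its expected length is thus at least $W/4$. □

## 5 Conclusion

Count sketch accuracy is compatible with exact unbiasedness at every stopping time, for a fixed flow and even under feedback. Over $m$ count-based windows, with error measured against the peak second moment, the PC sketch achieves this with $\tilde O(m^2/\varepsilon^2)$ expected bits. With stored randomness counted, this is optimal up to logarithmic factors for small $\varepsilon$, $n\ge W$ and $2\le m\le(\varepsilon^2W)^{1/3}$. In the same setting an unlimited horizon needs $\Omega(W)$ bits.

Our bounds leave a gap for intermediate horizons. The exact logarithmic factors and the best possible update time also remain open.
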